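\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\pb}{\overline{p}}
\newcommand{\rb}{\overline{r}}

\title{Model-based Reinforcement Learning\\ with a Random Lipschitz Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that does not know its Markov decision process also does not know the Lipschitz constant $K^*$ of its future value function.
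We ask how the optimal Bayesian regret depends on the prior distribution of $K^*$.
Osband and Van Roy (2014) state a bound $\tilde O(\Exp[K^*]\sqrt{d_Kd_ET})$ for posterior sampling, in terms of the Kolmogorov and eluder dimensions.
We show that no algorithm satisfies this bound in general: given only the mean of $K^*$, the optimal rate is $T^{2/3}$.
For every distribution of $K^*$ we determine the worst-case regret up to universal constants and a burn-in term, and we show that posterior sampling attains it.
The correct coefficient of $\sqrt T$ is $\int_0^\infty\sqrt{\Prob(K^*>u)}\,du$.
Finally, we prove that the mean does suffice when the transition noise has a Gaussian component of full rank.
\end{abstract}

\section{Introduction}

We study an agent that interacts with an unknown Markov decision process (MDP) in episodes.
When there are many states, the agent must generalize from a model, and its regret depends on two things: how fast the model can be learned, and how much value is lost to a given error in the model.

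Osband and Van Roy \cite{ovr} measure the first by the eluder dimension $d_E$ \cite{rvr} and the Kolmogorov dimension $d_K$ of the model class.
They measure the second by the Lipschitz constant $K^*$ of the future value function.
For \emph{posterior sampling for reinforcement learning} (PSRL) \cite{strens,orvr} under $\sigma$-sub-Gaussian noise, their Theorem 1 and Corollary 1 bound the expected regret due to unknown transitions by
\begin{equation}\label{eq:claim}
\tilde O\big(\Exp[K^*]\,\sigma\sqrt{d_Kd_ET}\big).
\end{equation}
The expectation matters.
The constant $K^*$ comes from solving the unknown MDP, so it can vary widely over a prior.
According to \eqref{eq:claim}, a very sensitive model should cost only in proportion to its probability.

Most later analyses avoid a random $K^*$.
Chowdhury and Gopalan \cite{cg} use the same Lipschitz condition in kernelized MDPs, together with a known upper bound on $K^*$.
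For Gaussian or similarly regular noise, several papers replace $K^*$ by a power of the horizon \cite{kakade,fan,ren,flynn}; the most recent lists the bound of \cite{ovr} among the state of the art.
Other analyses use a different complexity measure \cite{ayoub,wang}, or obtain minimax rates for PSRL in tabular and linear mixture MDPs \cite{goo}.
We know of no work that asks which feature of the distribution of $K^*$ governs the regret.

In this paper we answer that question with matching upper and lower bounds.
A model of probability $p$ turns out to cost in proportion to $\sqrt p$, and so \eqref{eq:claim} is false in general.
The reason is roughly as follows.
Suppose that with probability $p$ the transitions are shifted by $\lambda$, and that this shift is worth $K\lambda$ per step.
Testing for the shift takes $\sigma^2/\lambda^2$ trials, each of which may cost $K\lambda$ when the shift is absent.
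Not testing loses $pTK\lambda$ on average.
At $\lambda=\sigma/\sqrt{pT}$ both choices cost $\sigma K\sqrt{pT}$, although $\Exp[K^*]$ is only $pK$.

Related tradeoffs are known for bandits, in the prior sensitivity of Thompson sampling \cite{liu} and the Pareto regret frontier \cite{lattimore}.
In tabular MDPs, not knowing the bias span has a price in the lower order terms \cite{zamir}.
Here the tradeoff changes the exponent of $T$.
To get a sharp answer we must impose it at all scales at once, without letting the eluder dimensions of the scales add up.

\section{Problem formulation}

We use the setting of \cite{ovr}.
A \emph{problem} is a family of MDPs with a prior $\phi$ for the true model $M^*$.
The models share a state space contained in a Euclidean space, an action space, a horizon $\tau\ge2$ and an initial distribution $\rho$.
At a state-action pair $x$, model $M$ has mean reward $\rb^M(x)\in[0,1]$ and a next state distribution $P^M(x)$ with mean $\pb^M(x)$.
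The transition noise $\xi$ is $\sigma$-sub-Gaussian, meaning $\Exp e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.
The reward noise is $\sigma_\Rc$-sub-Gaussian.
We write $V^M_{\mu,i}$ for the value of policy $\mu$ from step $i$, with $V^M_{\mu,\tau+1}=0$, and $\mu^M$ for an optimal policy, which we assume can be chosen measurably.
We write $PV$ for $\int V\,dP$.

The agent plays $m$ episodes, or $T=m\tau$ steps, and sees the reward and successor state of every action.
If it uses policy $\mu_k$ in episode $k$, then
$$\Delta_k=\rho\big(V^{M^*}_{\mu^{M^*},1}-V^{M^*}_{\mu_k,1}\big),\qquad \Reg(T)=\sum_{k=1}^m\Delta_k .$$
Thus the expected regret is the expected shortfall in total reward.
In this form our lower bounds also cover agents that adapt within an episode.

Each model has a finite \emph{Lipschitz constant} $K^M$ such that, for every model $M'$ and all $x$ and $i$,
\begin{equation}\label{eq:lip}
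\big|(P^M(x)-P^{M'}(x))V^M_{\mu^M,i+1}\big|\le K^M\|\pb^M(x)-\pb^{M'}(x)\| .
\end{equation}
We put $K^*=K^{M^*}$.
Inequality \eqref{eq:lip} is the property used in the proof of \cite{ovr}.
The definition there instead compares $P^M(x)$ with $P^M(x')$.
Our lower bounds hold under both definitions, because their noise has a single known law and their optimal value functions are $K^M$-Lipschitz on the whole state space.

Let $\Rc$ and $\Pc$ be the classes of mean rewards and mean transitions, and let $\Fc$ be either one.
A point $x$ is \emph{$\epsilon$-independent} of $x_1,\dots,x_t$ if there are \emph{witnesses} $f,f'\in\Fc$ with
$$\sum_{s\le t}\|f(x_s)-f'(x_s)\|^2\le\epsilon^2\qquad\text{and}\qquad\|f(x)-f'(x)\|>\epsilon .$$
A sequence is $\epsilon$-independent if each term is $\epsilon$-independent of the earlier ones.
The eluder dimension $d_E(\Fc)$ is the greatest length of such a sequence over $\epsilon\ge1/T$, or $1$ if that length is zero.
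Let $N(\Fc,u)$ be the covering number at scale $u$ for the norm $\sup_x\|f(x)\|$.
As in \cite{ovr},
$$n_\Fc=\log\big(8TN(\Fc,T^{-2})\big),\qquad d_K(\Fc)=\limsup_{u\downarrow0}\frac{\log N(\Fc,u)}{\log(1/u)} .$$
Throughout, $c$, $C$ and $C_0$ are positive universal constants.

\section{Main results}

In episode $k$, PSRL draws $M_k$ from the posterior and plays $\mu_k=\mu^{M_k}$.
We describe the distribution of $K^*$ by a bound on its quantiles.

\begin{mydef}[Profile]
A nonincreasing function $\kappa:(0,1]\to[0,\infty)$ is a profile for a problem if $\Prob(K^*>\kappa(p))\le p$ for all $p$.
Given $d$, $n$, $\sigma$ and $T$, we define
\begin{equation}\label{eq:psi}
\theta=\sigma\sqrt{\frac{dn}{T}},\qquad F(p)=\min\Big\{1,\frac{\theta\,\kappa(p)}{\sqrt p}\Big\},\qquad \Psi_\kappa=T\int_0^1F(p)\,dp .
\end{equation}
\end{mydef}

The smallest profile is the decreasing rearrangement of $K^*$.
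We abbreviate the cost of learning the rewards as $D_\Rc=\tau d_E(\Rc)+\sigma_\Rc\sqrt{d_E(\Rc)n_\Rc T}$.

\begin{theorem}[Expected regret for PSRL]\label{thm:upper}
Consider a problem with profile $\kappa$, $d_E(\Pc)\le d$, $n_\Pc\le n$ and $\sigma^2\ge1/T$. Then PSRL satisfies
$$\Exp[\Reg(T)]\le C\big(\Psi_\kappa+\tau^2d+D_\Rc\big).$$
\end{theorem}

\begin{theorem}[Matching lower bound for every profile]\label{thm:lower}
Fix any $\kappa$, $\sigma>0$, $\tau$ and $T$, and integers $d\ge C_0\log T$ and $n\ge C_0\log(dT)$.
There is a problem with profile $\kappa$, noiseless rewards, $d_E(\Rc),d_E(\Pc)\le d$ and $n_\Pc\le n$ on which every algorithm has
$$\Exp[\Reg(T)]\ge c\,(\Psi_\kappa-1).$$
It has finitely many models and actions, and its states have dimension $O(n^3)$.
\end{theorem}

The two bounds differ by no logarithmic factor.
Up to constants and the burn-in $\tau^2d$, the worst-case cost of learning the transitions is therefore $\Psi_\kappa$.
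We can evaluate it under moment assumptions; the calculation is in Appendix \ref{app:moments}.

\begin{corollary}[Optimal rates]\label{cor:rates}
Let $A>0$ with $A\theta\le1/2$. The supremum of $\Psi_\kappa$ over the smallest profiles of distributions with $\Exp[(K^*)^\alpha]\le A^\alpha$ is, up to factors depending only on $\alpha$,
$$\begin{cases}
(A^2\sigma^2dn)^{\alpha/(\alpha+2)}\;T^{2/(\alpha+2)} & \text{if }0<\alpha<2,\\[2pt]
A\sigma\sqrt{dnT\log(1/(A\theta))} & \text{if }\alpha=2,\\[2pt]
A\sigma\sqrt{dnT} & \text{if }\alpha>2.
\end{cases}$$
For the smallest profile of any fixed distribution, the ratio $\Psi_\kappa/(\sigma\sqrt{dnT})$ increases to $2\|K^*\|_{2,1}$ as $\theta\downarrow0$, where
$$\|K^*\|_{2,1}=\int_0^\infty\sqrt{\Prob(K^*>u)}\,du .$$
\end{corollary}

A bound on the mean thus gives the rate $T^{2/3}$.
The smallest functional of the distribution of $K^*$ that can multiply $\sigma\sqrt{dnT}$ in a general bound is, up to a constant, the Lorentz norm $\|K^*\|_{2,1}$.
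The same norm governs the multiplier central limit theorem \cite{lt}.

The gap between this norm and the mean is the price of not knowing one number.
If the agent is told $K^*$ in advance, Theorem \ref{thm:upper} applies to the conditional prior with a constant profile, and averaging gives the leading term $\Exp[K^*]\sigma\sqrt{dnT}$.

The problem in Theorem \ref{thm:lower} depends on $T$.
The next result shows that \eqref{eq:claim} also fails asymptotically on a single problem.

\begin{theorem}[A fixed counterexample]\label{thm:fixed}
Let $0<\gamma<1/6$ and $\tau\ge2$.
There is a problem with noiseless rewards, $\sigma=1$, $\|\pb^M\|\le1$ and $\Exp[K^*]<\infty$ such that
$d_K(\Fc)\le3$ and $d_E(\Fc),n_\Fc=O(\log T)$ for both $\Fc=\Rc$ and $\Fc=\Pc$, and yet every algorithm has
$$\Exp[\Reg(T)]\ge T^{2/3-\gamma}/8000\qquad\text{for all }T=m\tau .$$
\end{theorem}

This problem meets the hypotheses of Theorem 1 of \cite{ovr}, which would give $O(\sqrt T\log T)$.
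By averaging over the prior, it also rules out a frequentist version of \eqref{eq:claim} with the true model's constant in place of $\Exp[K^*]$.

The noise in these examples vanishes in one coordinate.
We now show that the mean is the right quantity once such degeneracy is excluded.
Let $\Hel(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$.

\begin{mydef}[Noise floor]
A problem has noise floor $\sigma_0>0$ if, for all $M$, $M'$ and $x$,
$$\Hel(P^M(x),P^{M'}(x))\le\|\pb^M(x)-\pb^{M'}(x)\|/\sigma_0 .$$
\end{mydef}

This holds when the models share a noise law that is $\mathcal N(0,\sigma_0^2I)$ plus an independent vector.
Indeed, two such Gaussians with means $u$ apart have $\Hel^2=2(1-e^{-u^2/(8\sigma_0^2)})$, and convolution does not increase $\Hel$.

\begin{theorem}[The mean suffices above a noise floor]\label{thm:floor}
Under the assumptions of Theorem \ref{thm:upper}, with noise floor $\sigma_0$, PSRL satisfies
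$$\Exp[\Reg(T)]\le C\Big(\Exp[K^*]\,\sigma\sqrt{dnT}+\tau\,\frac{\sigma^2}{\sigma_0^2}\,dn\log T+\tau^2d+D_\Rc\Big).$$
\end{theorem}

The floor enters only a lower order term, and Proposition \ref{prop:floor} shows that the factor $(\sigma/\sigma_0)^2dn$ in that term is necessary.
Since total variation is at most $\Hel$, we may always take $K^*\le\tau/\sigma_0$.
For isotropic Gaussian noise the leading term is therefore at most $\tau\sqrt{dnT}$, and it is smaller when future values are smooth on average.

\section{Search problems}\label{sec:search}

All of our lower bounds come from one construction.
In most of the prior mass there is nothing to find.
Otherwise one hidden action is profitable, and other actions emit a faint signal about which one it is.

There are finitely or countably many \emph{levels} $j=1,2,\dots$.
Level $j$ has an amplitude $\lambda_j>0$, a height $0<h_j\le\lambda_j$, a gain $g_j\in[0,1/4]$ and a probability $\phi_j$.
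We require that $\sum_j\phi_j\le1/2$ and that the heights of distinct levels differ by a factor of at least $2$.
A \emph{target} is a triple $w=(j,q,l)$ with a position $q\in\{1,\dots,b\}$ and a label $l\in\{1,\dots,L_j\}$.
Each target has a unit vector $u_w\in\Real^D$.

There is one action and one model for each target, as well as an action $0$ and a model $0$.
Model $0$ has probability $1-\sum_j\phi_j$, and the models of level $j$ share $\phi_j$ equally.
An action $a$ of level $j$ has cost $g(a)=g_j$, and $g(0)=0$.
For $w=(j,q,l)$ we put
$$\chi(w,a)=\begin{cases}(1+|q-q'|)^{-1}&\text{if $a$ has level $j$ and position $q'$,}\\0&\text{otherwise.}\end{cases}$$

States are pairs $s=(y,z)\in\Real^D\times\Real$, and episodes start at the origin.
The noise is $\mathcal N(0,\sigma^2I)$ in $y$ and zero in $z$.
Rewards are noiseless.
In model $0$ we set $\pb^0=0$ and $\rb^0(s,a)=\frac12-g(a)$.
In model $w$ of level $j$ we set
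\begin{equation}\label{eq:search}
\pb^w(s,a)=\big(\lambda_j\chi(w,a)u_w,\;h_j\Ind\{a=w\}\big),\qquad \rb^w(s,a)=\tfrac12-g(a)+2g_j\psi(z/h_j).
\end{equation}
Here $\psi(u)=\min\{1,\max\{0,2-8|u-1|\}\}$ is an $8$-Lipschitz bump.
It equals $1$ when $|u-1|\le1/8$ and $0$ when $|u-1|\ge1/4$.

The next state depends only on the action, so we write $\pb^w(a)$.
For the same reason, each optimal value function of model $w$ is $2g_j\psi(z/h_j)$ plus a constant, and those of model $0$ are constant.
We may therefore take
\begin{equation}\label{eq:K}
K^0=0,\qquad K^w=16g_j/h_j .
\end{equation}

Given $B>0$, we call level $j$ \emph{$B$-hidden} if $L_j\ge100Te^B$ and $B|\langle u_w,u_{w'}\rangle|\le1/100$ for all distinct targets $w,w'$ of that level.
Let $N_j$ count the steps on which an action of level $j$ is played.
Subscripts on $\Prob$ and $\Exp$ in this section indicate the model.

\begin{lemma}[Hidden targets are missed]\label{lem:hidden}
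If level $j$ is $B$-hidden, then for every algorithm
$$\frac1{bL_j}\sum_{w\text{ of level }j}\Prob_w(\text{action $w$ is never played})\ge0.8-\frac{3\lambda_j^2\,\Exp_0[N_j]}{bB\sigma^2}.$$
\end{lemma}

The proof is a truncated version of the second moment method for signal detection \cite{ingster}, and is given in Appendix \ref{app:hidden}.

\begin{prop}[Regret in search problems]\label{prop:search}
Every algorithm has
$$\Exp[\Reg(T)]\ge\sum_{j\ B\text{-hidden}}g_j\min\Big\{\frac{\phi_jT}4,\;\frac{bB\sigma^2}{20\lambda_j^2}\Big\}.$$
\end{prop}

\begin{proof}
Model $0$ has probability at least $1/2$, and the expected regret there is $\sum_jg_j\Exp_0[N_j]$.
In a model $w$ of level $j$ the optimal value is $\tau/2+(\tau-1)g_j$, and no episode earns more than this.
If $w$ is never played, the total reward is at most $T/2$, so the shortfall is at least $m(\tau-1)g_j\ge Tg_j/2$.
Writing $\pi_j$ for the average in Lemma \ref{lem:hidden}, we obtain
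$$\Exp[\Reg(T)]\ge\tfrac12\sum_jg_j\big(\Exp_0[N_j]+\phi_jT\pi_j\big).$$
For a hidden level, either $\Exp_0[N_j]\ge bB\sigma^2/(10\lambda_j^2)$ or $\pi_j\ge1/2$.
\end{proof}

\subsection{Eluder dimension for search problems}

Suppose that we use $J$ levels.
If a target could be sensed only from its own position, the eluder dimension would be of order $bJ$.
The tails of $\chi$ reduce this to order $b+J$.
They are square summable, so they give the agent only a constant factor more information.

\begin{prop}[Eluder dimension of the transitions]\label{prop:eluderP}
Suppose there are $J$ levels, $\lambda_{j+1}=2\lambda_j$, and $|\langle u_w,u_{w'}\rangle|\le1/2$ for all distinct targets.
Then $d_E(\Pc)\le144b+72J$.
\end{prop}

\begin{proof}
For $w$ of level $j$, equation \eqref{eq:search} gives
\begin{equation}\label{eq:norms}
\lambda_j\chi(w,a)\le\|\pb^w(a)\|\le\sqrt2\,\lambda_j\chi(w,a).
\end{equation}
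Two distinct models $v,v'$ never both have a nonzero $z$-coordinate at the same action.
Hence $|\langle\pb^v(a),\pb^{v'}(a)\rangle|\le\frac12\|\pb^v(a)\|\|\pb^{v'}(a)\|$, and so
\begin{equation}\label{eq:orth}
\|\pb^v(a)-\pb^{v'}(a)\|^2\ge\tfrac12\big(\|\pb^v(a)\|^2+\|\pb^{v'}(a)\|^2\big).
\end{equation}

Let $a_1,a_2,\dots$ be the actions of an $\epsilon$-independent sequence, and put $R_j=3\lambda_j/\epsilon$.
One of the two witnesses for $a_t$, say $w$, has $\|\pb^w(a_t)\|>\epsilon/2$.
By \eqref{eq:norms}, $w$ and $a_t$ have a common level $j$, and $1/\chi(w,a_t)<R_j$.
In particular $R_j>1$.
By \eqref{eq:orth}, $\sum_{s<t}\|\pb^w(a_s)\|^2\le2\epsilon^2$.

Suppose an earlier action $a_s$ has level $j$ and a position within $R_j$ of that of $a_t$.
Then $1/\chi(w,a_s)<2R_j$, so $\|\pb^w(a_s)\|^2>\epsilon^2/36$.
There are therefore fewer than $72$ such actions.
It follows that any interval of positions of length $R_j$ contains at most $72$ terms of level $j$.
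Since $R_j$ doubles with $j$, the length of the sequence is at most
$$72\sum_{j:R_j>1}(b/R_j+1)\le72(2b+J).\qedhere$$
\end{proof}

\begin{prop}[Eluder dimension of the rewards]\label{prop:eluderR}
In any search problem, the length of an $\epsilon$-independent sequence for $\Rc$ is at most the number of levels with $2g_j>\epsilon$.
\end{prop}

\begin{proof}
The bumps $2g_j\psi(z/h_j)$ have disjoint supports.
Two reward functions can differ at $x$ only if $x$ lies under a bump $j$ and exactly one of the two models has level $j$.
They then differ by the value of that bump.
So each term of the sequence lies under a bump whose value there exceeds $\epsilon$.
The witnesses for a later term under the same bump would differ by more than $\epsilon$ at the earlier term, which is not allowed.
\end{proof}

\section{Confidence sets}\label{sec:conf}

We now turn to PSRL on a general problem.
The two lemmas in this section are versions of results in \cite{rvr,ovr}.
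We prove them in Appendix \ref{app:conf} in the form that we need.

For $\Fc\in\{\Rc,\Pc\}$, let $f^*$ and $f^k$ be the mean functions of $M^*$ and $M_k$.
Let $x_t$ be the state-action pair at time $t$, and let episode $k$ start at time $t_k$.
Put $\beta_\Fc=128\sigma_\Fc^2n_\Fc+12/T$, where $\sigma_\Pc=\sigma$.

\begin{lemma}[Sampled models fit the past]\label{lem:conf}
There is an event $G$ of probability at least $1-2/T$ on which
$$\sum_{t<t_k}\|f^k(x_t)-f^*(x_t)\|^2\le\beta_\Fc\qquad\text{for all $k\le m$ and both classes }\Fc .$$
\end{lemma}

\subsection{Bounding the sorted errors}

For $t$ in episode $k$, let $e^\Fc_t=\|f^k(x_t)-f^*(x_t)\|$.
We call the $\tau d_E(\Fc)$ steps with the largest errors \emph{exceptional} for $\Fc$.

\begin{lemma}[Sorted errors]\label{lem:sorted}
On $G$, the $t$-th largest error among the steps that are not exceptional is at most $\sqrt{\beta_\Fc d_E(\Fc)/t}$.
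\end{lemma}

Reward errors are at most $1$, so summing gives
\begin{equation}\label{eq:rewards}
\Exp\sum_{t\le T}e^\Rc_t\le2+\tau d_E(\Rc)+2\sqrt{\beta_\Rc d_E(\Rc)T}\le CD_\Rc .
\end{equation}
From here on we write $e_t=e_t^\Pc$, and ``exceptional'' refers to $\Pc$.
Under the assumptions of Theorem \ref{thm:upper} we have $\beta_\Pc\le144\sigma^2n$.
Hence on $G$ every set $U$ of steps that are not exceptional satisfies
\begin{equation}\label{eq:sums}
\sum_{t\in U}e_t\le24\sigma\sqrt{dn|U|},\qquad\sum_{t\in U}e_t^2\le144\sigma^2dn(1+\log T).
\end{equation}

\section{Analysis}

We write $*$ for $M^*$ or its optimal policy, and $k$ for $M_k$ or $\mu_k$.
Within episode $k$ we index the steps by $i=1,\dots,\tau$.
In the two upper bounds, $\Exp_k$ is the expectation over that episode given the history, $M^*$ and $M_k$.
Define
$$W_i=V^k_{k,i}-V^*_{k,i},\qquad\delta_i=\rb^k(x_i)-\rb^*(x_i)+(P^k(x_i)-P^*(x_i))V^k_{k,i+1}.$$
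The Bellman equations give $W_i(s_i)=\delta_i+P^*(x_i)W_{i+1}$.
So $\sum_{l<i}\delta_l+W_i(s_i)$ is a martingale under $\Exp_k$.
Given the history, $M_k$ and $M^*$ have the same distribution, which implies $\Exp[\Delta_k]=\Exp[\rho W_1]$ as in \cite{orvr}.
Therefore every stopping time $\iota\le\tau+1$ satisfies
\begin{equation}\label{eq:bellman}
\Exp[\Delta_k]=\Exp\Big[\sum_{i<\iota}\delta_i+W_\iota(s_\iota)\Big].
\end{equation}

\subsection{Dependence between sensitivity and error}

By \eqref{eq:lip}, $\delta_i\le e_i^\Rc+K^ke_i$.
Section 6.1 of \cite{ovr} bounds $e_i$ by a confidence width and then takes $K^k$ outside the expectation.
This is the step that fails.
The sampled model chooses the policy, so the episodes with large $K^k$ can be exactly the ones that visit poorly understood regions.
We use only the marginal distributions of the two factors.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
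Let $\iota$ be the first $i$ with $K^k\sum_{l\le i}e_l>\tau$, or $\tau+1$ if there is none.
This is a stopping time, because $e_i$ is determined by $s_i$ and the two models.
Let $\overline e_k=\tau^{-1}\sum_ie_i$ be the average error in episode $k$.
Since $W_i\le\tau$ and $W_{\tau+1}=0$, both $\sum_{i<\iota}K^ke_i$ and $W_\iota(s_\iota)$ are at most $\tau\min\{1,K^k\overline e_k\}$.
By \eqref{eq:rewards} and \eqref{eq:bellman},
$$\Exp[\Reg(T)]\le CD_\Rc+2\tau\,\Exp\sum_{k=1}^m\min\{1,K^k\overline e_k\}.$$

Put $Y_k=\overline e_k$ if $G$ holds and episode $k$ has no exceptional step, and $Y_k=0$ otherwise.
Replacing $\overline e_k$ by $Y_k$ lowers the right side by at most $2\tau^2d+4$.
If $u$ episodes have $Y_k>y$, then \eqref{eq:sums} gives $u\tau y\le24\sigma\sqrt{dnu\tau}$.
Equivalently, $u/m\le(24\theta/y)^2$.

Now let $\mathbf k$ be a uniformly random episode, independent of everything else.
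We have just shown that $\Prob(Y_{\mathbf k}>24\theta/\sqrt p)\le p$.
Each $M_k$ has marginal distribution $\phi$, so also $\Prob(K^{\mathbf k}>\kappa(p))\le p$.
By a union bound, $X=\min\{1,K^{\mathbf k}Y_{\mathbf k}\}$ satisfies $\Prob(X>24F(p))\le2p$.
The decreasing rearrangement of $X$ at $p$ is thus at most $24F(p/2)$, and $\Exp[X]\le48\int_0^1F$.
We conclude that
$$\Exp[\Reg(T)]\le CD_\Rc+2\tau^2d+4+2T\,\Exp[X]\le CD_\Rc+2\tau^2d+4+96\Psi_\kappa.\qedhere$$
\end{proof}

\subsection{Noise floors}

With a noise floor we can charge every error to $K^*$, which does not change between episodes.
What remains is a term involving the difference of two optimal value functions.
This way of splitting the error goes back to \cite{azar}.
We bound the variance of the difference as Goo and Hong \cite{goo} do in tabular MDPs, and combine it with a Hellinger inequality of the kind used for second order regret bounds \cite{wang}.

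\begin{proof}[Proof of Theorem \ref{thm:floor}]
Let $\varphi_i=V^k_{k,i}-V^*_{*,i}$, so that $|\varphi_i|\le\tau$ and $\varphi_{\tau+1}=0$.
Let $Z_k=\Exp_k\sum_i|\delta_i|$ and $v_i=\Var_{P^*(x_i)}(\varphi_{i+1})$.
The gaps
$$\Gamma_i=V^*_{*,i}(s_i)-\rb^*(x_i)-P^*(x_i)V^*_{*,i+1}$$
are nonnegative, and $\Exp_k\sum_i\Gamma_i=\Delta_k$.
Also $\varphi_i(s_i)-P^*(x_i)\varphi_{i+1}=\delta_i-\Gamma_i$.
Shifting the index of the second moments gives
\begin{equation}\label{eq:var}
\Exp_k\sum_iv_i\le\Exp_k\sum_i\Big(\varphi_i(s_i)^2-(P^*(x_i)\varphi_{i+1})^2\Big)\le2\tau(Z_k+\Delta_k).
\end{equation}

For two densities we have $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$.
Integrate this against $\varphi-P\varphi$, where $|\varphi|\le\tau$, and apply Cauchy--Schwarz:
$$|(Q-P)\varphi|\le2\Hel(P,Q)\sqrt{\Var_P(\varphi)}+2\tau\Hel(P,Q)^2 .$$
Write $\Hel_i=\Hel(P^*(x_i),P^k(x_i))$ and split $V^k_{k,i+1}=V^*_{*,i+1}+\varphi_{i+1}$.
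Applying \eqref{eq:lip} with $M=M^*$ to the first part,
$$|\delta_i|\le e_i^\Rc+\min\{\tau,K^*e_i\}+2\Hel_i\sqrt{v_i}+2\tau\Hel_i^2 .$$
Since $2\Hel_i\sqrt{v_i}\le v_i/(8\tau)+8\tau\Hel_i^2$, equation \eqref{eq:var} yields
$$Z_k\le\tfrac14(Z_k+\Delta_k)+\Exp_k\sum_i\big(e_i^\Rc+\min\{\tau,K^*e_i\}+10\tau\Hel_i^2\big).$$
Taking $\iota=\tau+1$ in \eqref{eq:bellman} shows that $\Exp[\Delta_k]\le\Exp[Z_k]$. Therefore
$$\Exp[\Reg(T)]\le\sum_k\Exp[Z_k]\le2\,\Exp\sum_{t\le T}\big(e_t^\Rc+\min\{\tau,K^*e_t\}+10\tau\Hel_t^2\big).$$

The reward errors are handled by \eqref{eq:rewards}.
The other two terms total at most $21\tau$ per step, so the complement of $G$ and the exceptional steps contribute at most $C\tau^2d$.
On $G$ we use \eqref{eq:sums} and $\Hel_t\le e_t/\sigma_0$ to bound their sum over the remaining steps by
$$24K^*\sigma\sqrt{dnT}+1440\,\tau(\sigma/\sigma_0)^2dn(1+\log T).$$
The only random quantity here is $K^*$, and taking expectations completes the proof.
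\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a search problem with $J=\lceil\log_4T\rceil$ levels.
With $p_j=4^{-j}$, set
$$\lambda_j=h_j=\frac{\theta}{\sqrt{p_j}},\quad g_j=\frac{F(p_j)}{16},\quad\phi_j=\frac{p_j}2,\quad b=\Big\lfloor\frac d{288}\Big\rfloor,\quad B=\frac n2,\quad L_j=\lceil100Te^B\rceil .$$
For $C_0$ large enough, $d\ge288J$, and the number of models is at most $102JbTe^{n/2}\le e^n/(8T)$.
Hence $b\ge d/576$ and $n_\Pc\le n$.

Let $D=10^4n^3$ and draw the vectors $u_w$ independently and uniformly from $\{\pm D^{-1/2}\}^D$.
By Hoeffding's inequality, a given pair has $|\langle u_w,u_{w'}\rangle|>1/(50n)$ with probability at most $2e^{-2n}$.
There are fewer than $e^{2n}/2$ pairs, so we can fix vectors for which this never happens.
Every level is then $B$-hidden.
Propositions \ref{prop:eluderP} and \ref{prop:eluderR} give $d_E(\Pc)\le d$ and $d_E(\Rc)\le J\le d$.

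By \eqref{eq:K}, a model of level $j$ has $K^w\le\kappa(p_j)$.
This can exceed $\kappa(p)$ only if $p_j<p$.
Hence $\Prob(K^*>\kappa(p))\le\sum_{j:p_j<p}p_j/2\le p$, and $\kappa$ is a profile.

Finally, $bB\sigma^2/\lambda_j^2=(bB/(dn))\,p_jT\ge p_jT/1152$.
Proposition \ref{prop:search} gives
$$\Exp[\Reg(T)]\ge cT\sum_{j=1}^Jp_jF(p_j).$$
As $F$ is nonincreasing and at most $1$, we have $\int_0^1F\le p_J+3\sum_{j=1}^Jp_jF(p_j)$.
The result follows because $Tp_J\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We use infinitely many levels, with $\sigma=1$, $b=1$ and $L_j=200\cdot8^j$.
Fix $D\ge1+3/\gamma$.
By a volume argument, the unit sphere in $\Real^D$ contains $L$ points whose pairwise distances are at least $c_DL^{-1/(D-1)}$.
So there is $c_\gamma\in(0,1]$ for which we can make the vectors of each level $j$ at least $c_\gamma2^{-\gamma j}$ apart.
Set
$$\lambda_j=2^{-j},\qquad h_j=c_\gamma2^{-(1+\gamma)j},\qquad g_j=\tfrac14\,2^{-2\gamma j},\qquad\phi_j=2^{-j-1}.$$
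Then $\|\pb^w\|\le\sqrt2\lambda_j\le1$.
By \eqref{eq:K}, $\Exp[K^*]=(2/c_\gamma)\sum_j2^{-\gamma j}<\infty$.

All transition functions with $\sqrt2\lambda_j\le u$ are within $u$ of $\pb^0$, so $N(\Pc,u)=O(u^{-3})$.
There is one reward function per level, so similarly $N(\Rc,u)=O(\log(1/u))$.
This proves the claims about $d_K$ and $n_\Fc$.
Proposition \ref{prop:eluderR} gives $d_E(\Rc)=O(\log T)$.

To bound $d_E(\Pc)$, fix two distinct models and a level $j$.
Consider the squared distance between their mean transitions at an action of level $j$.
If neither model has level $j$, it is zero.
Otherwise it is either $r^2$ or $r^2+h_j^2$, where $r=\lambda_j$ if just one model has level $j$, and $r=\lambda_j\|u_w-u_{w'}\|$ if both do.
In both cases $h_j\le r\le2\lambda_j$.
The squared distance therefore varies by a factor of at most $2$ over the level, and no action is $\epsilon$-independent of a sequence containing two actions of its own level.
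Levels with $3\lambda_j\le1/T$ contribute nothing, and neither does action $0$.
Hence $d_E(\Pc)\le2\log_2(3T)$.

Given $T$, choose $j$ with $T\le8^j<8T$.
This level is $B$-hidden for $B=1/100$.
By Proposition \ref{prop:search},
$$\Exp[\Reg(T)]\ge g_j\min\Big\{\frac{T}{2^{j+3}},\frac{4^j}{2000}\Big\}=\frac{2^{2(1-\gamma)j}}{8000}\ge\frac{T^{2/3-\gamma}}{8000}.\qedhere$$
\end{proof}

\begin{prop}[The noise ratio is necessary]\label{prop:floor}
Let $d,n$ be as in Theorem \ref{thm:lower}, let $\sigma_0\le\sigma/2$, and suppose that $X=(\sigma/\sigma_0)^2dn$ satisfies $X^3\le T$.
There is a problem with noise floor $\sigma_0$, noiseless rewards, $d_E(\Rc)=1$, $d_E(\Pc)\le d$, $n_\Pc\le n$ and $\Exp[K^*]\sigma\sqrt{dnT}\le1$ on which every algorithm has $\Exp[\Reg(T)]\ge cX$.
\end{prop}

\begin{proof}
Use a single level, with $b$, $B$, $L_1$ and the vectors chosen as for Theorem \ref{thm:lower}.
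Set $\lambda_1=h_1=16\sigma_0$, $g_1=1/4$ and $\phi_1=X/T$.
The dimension bounds hold as before, and Proposition \ref{prop:search} gives regret at least $cX$.
By \eqref{eq:K}, $\Exp[K^*]\sigma\sqrt{dnT}=\frac14\sqrt{X^3/T}\le1$.

Now add independent noise to $z$, with density $a^{-1}\cos^2(\pi\zeta/(2a))$ on $[-a,a]$ for $a=2\sigma_0$.
It is $\sigma$-sub-Gaussian because $a\le\sigma$.
Since $a=h_1/8$, it changes no reward along any trajectory, and \eqref{eq:K} still holds.
An agent in the original problem could add this noise itself, so the lower bound persists.

The derivative of the square root of this density has $L^2$ norm $\pi/(2a)\le1/\sigma_0$.
A shift by $u$ therefore has Hellinger distance at most $|u|/\sigma_0$.
The same holds for the Gaussian coordinates, and $\Hel^2$ is subadditive over products.
So the problem has noise floor $\sigma_0$.
\end{proof}

\section{Conclusion}

We have determined how the distribution of the Lipschitz constant governs Bayesian regret for model classes of given eluder dimension and entropy.
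Its mean alone gives $T^{2/3}$, its Lorentz norm gives $\sqrt T$, and a noise floor makes the mean sufficient.
PSRL attains all of these rates with no modification.

Our results have some limits.
The hard classes are nonlinear and built for the purpose, so they do not contradict the linear-quadratic corollary of \cite{ovr}.
Theorem \ref{thm:lower} needs $d$ and $n$ to be at least logarithmic in $T$.
We have not matched the powers of $\tau$ in the lower order terms.
It would be useful to know which natural systems with degenerate noise, such as mechanical systems where noise acts only on the velocities, still admit a bound in terms of $\Exp[K^*]$.

\appendix

\section{Hidden targets}\label{app:hidden}

\begin{proof}[Proof of Lemma \ref{lem:hidden}]
Fix a position $q$, and let $w$ range over the $L_j$ targets of level $j$ at that position.
The quantities
$$I_q(t)=\sum_{s\le t}\frac{\lambda_j^2\chi(w,a_s)^2}{\sigma^2},\qquad c_t=\frac{\lambda_j\chi(w,a_t)}{\sigma}\,\Ind\{I_q(t)\le B\}$$
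do not depend on the label of $w$.
They are determined by $a_1,\dots,a_t$, and $\sum_tc_t^2\le B$.

Let $y_t'$ be the $y$-coordinate observed after action $a_t$.
Let $\mathbb Q_w$ be the law of the interaction in an environment that is the same as model $0$, except that $y_t'$ has mean $\sigma c_tu_w$.
Couple this environment to model $w$ by sharing the noise and the agent's randomness.
The two interactions agree until $w$ is played or $I_q$ exceeds $B$.
Hence
\begin{equation}\label{eq:couple}
\Prob_w(w\text{ is never played})\ge1-\mathbb Q_w(w\text{ is played})-\mathbb Q_w(I_q(T)>B).
\end{equation}

The density of $\mathbb Q_w$ with respect to $\Prob_0$ is $\Lambda_w=\exp\sum_t\big(c_t\langle u_w,y_t'\rangle/\sigma-c_t^2/2\big)$.
With $u=u_w+u_{w'}$,
$$\Lambda_w\Lambda_{w'}=\exp\Big(\sum_t\big(c_t\langle u,y_t'\rangle/\sigma-c_t^2\|u\|^2/2\big)\Big)\exp\Big(\langle u_w,u_{w'}\rangle\sum_tc_t^2\Big).$$
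Under $\Prob_0$ the first factor is the final value of a martingale with mean one.
Therefore $\Exp_0[\Lambda_w\Lambda_{w'}]\le\exp(B|\langle u_w,u_{w'}\rangle|)$.

At most $T$ actions are played.
By Cauchy--Schwarz and Jensen's inequality,
$$\frac1{L_j}\sum_w\mathbb Q_w(w\text{ is played})\le\Big(\frac{e^B}{L_j}\sum_w\Prob_0(w\text{ is played})\Big)^{1/2}\le\Big(\frac{e^BT}{L_j}\Big)^{1/2}\le0.1 .$$
The average density $\overline\Lambda=L_j^{-1}\sum_w\Lambda_w$ satisfies
$$\Exp_0(\overline\Lambda-1)^2\le e^B/L_j+e^{1/100}-1\le0.04 .$$
So the average of the laws $\mathbb Q_w$ is within $\frac12\sqrt{0.04}=0.1$ of $\Prob_0$ in total variation.
Averaging \eqref{eq:couple} over the labels gives a lower bound of $0.8-\Prob_0(I_q(T)>B)$.

It remains to average over $q$.
Since $\sum_{i\in\mathbb Z}(1+|i|)^{-2}\le3$, we have $\sum_qI_q(T)\le3\lambda_j^2N_j/\sigma^2$.
By Markov's inequality,
$$\frac1b\sum_q\Prob_0(I_q(T)>B)\le\frac{3\lambda_j^2\,\Exp_0[N_j]}{bB\sigma^2}.\qedhere$$
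\end{proof}

\section{Confidence sets and sorted errors}\label{app:conf}

\begin{proof}[Proof of Lemma \ref{lem:conf}]
Fix $k$ and $\Fc$, and take a $T^{-2}$-cover of $\Fc$ of size $N=N(\Fc,T^{-2})$.
The observations are $f^*(x_t)+\xi_t$.
For $f$ in the cover, define
$$S(f)=\sum_{t<t_k}\|f(x_t)-f^*(x_t)\|^2,\qquad Z(f)=\sum_{t<t_k}\langle f(x_t)-f^*(x_t),\xi_t\rangle .$$
Conditional on $M^*$, the sub-Gaussian assumption gives $\Exp\exp(\lambda Z(f)-\lambda^2\sigma_\Fc^2S(f)/2)\le1$ for every real $\lambda$.
Take $\lambda=\pm1/(2\sigma_\Fc^2)$ and $\ell=\log(2NT^2)\le2n_\Fc$.
With probability at least $1-T^{-2}$, every $f$ in the cover satisfies
$$|Z(f)|\le S(f)/4+2\sigma_\Fc^2\ell .$$
If $\sigma_\Fc=0$ this holds trivially.

The squared loss of $f$ on the data exceeds that of $f^*$ by $S(f)-2Z(f)$.
On the event above, this excess lies between $S(f)/2-4\sigma_\Fc^2\ell$ and $3S(f)/2+4\sigma_\Fc^2\ell$.
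Let $\hat f$ minimize the squared loss over the cover.
Some member of the cover has $S(f)\le T^{-3}$, so
$$S(\hat f)\le3T^{-3}+16\sigma_\Fc^2\ell\le\beta_\Fc/4 .$$

The estimate $\hat f$ depends only on the history, and given the history $f^k$ has the same distribution as $f^*$.
So the same bound holds with $f^k$ in place of $f^*$, again with probability at least $1-T^{-2}$.
The triangle inequality gives the claim for this $k$ and $\Fc$.
The total probability of failure is at most $4m/T^2\le2/T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sorted}]
Write $\beta=\beta_\Fc$ and $d=d_E(\Fc)$, and let $\epsilon\ge1/T$.
Go through the times with $e^\Fc_t>\epsilon$ in order.
Append each $x_t$ to the first of a sequence of initially empty lists of which it is $\epsilon$-independent.
Such a list exists, since $x_t$ is $\epsilon$-independent of the empty list.
Each list has length at most $d$.

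Suppose that $x_t$, in episode $k$, skips a list.
Then $f^k$ and $f^*$ are not witnesses, so their squared distances over that list sum to more than $\epsilon^2$.
At most $\tau-1$ skipped lists contain a point from episode $k$.
On $G$ there are at most $\beta/\epsilon^2$ other skipped lists.
So at most $\tau+\beta/\epsilon^2$ lists are ever used, and at most $\tau d+\beta d/\epsilon^2$ errors exceed $\epsilon$.

If the error of rank $\tau d+t$ exceeded $\sqrt{\beta d/t}$, we could choose $\epsilon$ strictly between the two.
This $\epsilon$ is at least $1/T$, because $\beta\ge1/T$ and $t\le T$.
The count above would then be less than $\tau d+t$, a contradiction.
\end{proof}

\section{Rates under moment assumptions}\label{app:moments}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
For the smallest profile, the moment assumption reads $\int_0^1\kappa^\alpha\le A^\alpha$.
It implies $\kappa(p)\le Ap^{-1/\alpha}$.
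With $x=A\theta$ we therefore have $F(p)\le\min\{1,xp^{-1/\alpha-1/2}\}$.

For $\alpha<2$, the integral of this bound is at most a constant times $p_0=x^{2\alpha/(\alpha+2)}$.
The profile $\kappa(p)=Ap_0^{-1/\alpha}\Ind\{p<p_0\}$ is admissible and has $\int F=p_0$.

For $\alpha>2$, the integral is at most a constant times $x$.
The constant distribution $K^*=A$ has $\int F\ge x$.

For $\alpha=2$, split the integral at $x^2$ and apply Cauchy--Schwarz to get $\int F\le x^2+x\sqrt{2\log(1/x)}$.
Conversely, let $\ell=1+2\log(1/x)$ and $\kappa(p)=A\ell^{-1/2}\min\{p^{-1/2},1/x\}$.
Then $\int\kappa^2=A^2$, and
$$\int_0^1F\ge\int_x^1\frac{x}{p\sqrt\ell}\,dp\ge c\,x\sqrt{\log(1/x)} .$$

For the last claim, note that $\Psi_\kappa/(\sigma\sqrt{dnT})=\int_0^1\min\{1/\theta,\kappa(p)/\sqrt p\}\,dp$.
As $\theta\downarrow0$, monotone convergence and Fubini's theorem show that this increases to
$$\int_0^1\frac{\kappa(p)}{\sqrt p}\,dp=\int_0^\infty\int_0^{\Prob(K^*>u)}\frac{dp}{\sqrt p}\,du=2\|K^*\|_{2,1}.\qedhere$$
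\end{proof}

\end{document}
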